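# A short proof of weak convergence for the modified subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the weak convergence theorem of He and Wu for their modified subgradient extragradient method in a real Hilbert space. The hypotheses are theirs. The variational inequality is solvable, its operator $f$ is monotone and Lipschitz-continuous, and its domain is the level set $\{c\le 0\}$ of a weakly lower semicontinuous convex function with Lipschitz gradient. On the boundary of this set, $\|f\|\le M_2\|c'\|$. A directly proved penalty inequality replaces the multiplier theorem in the original argument. A single distance estimate then gives both the uniqueness of the weak cluster point and the strong convergence of the projections onto the solution set. The ergodic $O(1/n)$ rate follows under the same hypotheses.

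**MSC:** 47J20; 90C25; 65K15

**Keywords:** variational inequalities; subgradient extragradient method; level set; exact penalty; Fejér monotonicity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to H$. The variational inequality $\mathrm{VI}(C,f)$ asks for a point $u\in C$ with

$$\langle f(u),v-u\rangle\ge 0,\quad \forall v\in C. \tag{1.1}$$

We write $S=\mathrm{SOL}(C,f)$ for the set of its solutions.

For monotone Lipschitz $f$, the extragradient method of Korpelevich [1] solves (1.1) using two projections onto $C$ per step. Censor, Gibali and Reich [2, 3] showed that the second can be a projection onto a half-space. When $C$ is a level set of a smooth convex function, He and Wu [4] replaced the first projection as well, by linearizing the constraint as Fukushima [5] had done. Under Conditions 3.1–3.3 below, they proved that the iterates converge weakly to a solution, and that this solution is the strong limit of their projections onto $S$ [4, Theorem 4.2]. Related methods with several constraints, inertial terms or strong convergence appear in [6–8].

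The proof in [4] rests on four outside results:

- the alternative theorem of [9, 10], which supplies a multiplier at each solution where $f\neq0$;
- Rockafellar's theorem [11] that $f+N_C$ is maximal monotone, where $N_C$ is the normal cone;
- Opial's inequality [12];
- the lemma of Takahashi and Toyoda [13] on projections of a Fejér monotone sequence.

The purpose of this paper is to prove the same theorem, for the same algorithm, without any of them. It is standard that Minty's argument [14] can take the place of the second. The other three are removed by two observations.

First, a multiplier is not needed. The convergence proof uses only the inequality

$$\langle f(u),u-y\rangle\le M_2\max\{c(y),0\},\quad u\in S,\ y\in H,$$

and this follows by testing (1.1) in one explicit direction (Lemma 3.5). Second, one estimate shows that the projections onto $S$ converge to *any given* weak cluster point in $S$ (Lemma 2.2). This settles uniqueness of the cluster point and identifies the limit at the same time.

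Several ingredients have earlier sources. The displayed inequality is an exact penalty bound of the classical kind [15], and a version with a multiplier is [4, (4.7)]. The tilting of a direction in its proof is familiar from constraint qualifications [16]. The statement of Lemma 2.2 is known [17, Fact 2.1(vii)], and our proof uses the identity behind Opial's inequality and asymptotic centers [18, Fact 3.3]. Lemma 4.1 combines a rearrangement of the usual extragradient computation [1, 2] with the feasibility estimate [4, (4.8)]. We prove all of these below.

Section 2 contains two general lemmas. Section 3 states the method and proves the penalty inequality. Sections 4 and 5 treat convergence and its rate, and Sections 6 and 7 compare the proofs and conclude.

## 2 Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. We take three textbook facts for granted.

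First, the metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies, for $x\in H$ and $v\in D$,

$$\langle x-P_Dx,\,v-P_Dx\rangle\le0,\qquad \|P_Dx-v\|^2\le\|x-v\|^2-\|x-P_Dx\|^2. \tag{2.1}$$

Second, a convex function $c$ with Gâteaux gradient $c'$ satisfies

$$c(x)+\langle c'(x),y-x\rangle\le c(y),\quad \forall x,y\in H. \tag{2.2}$$

Third, a bounded sequence in $H$ has a weak cluster point, meaning the weak limit of a subsequence. If it has only one, the whole sequence converges weakly to it.

Recall that $f$ is monotone if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in H$.

**Lemma 2.1** (Minty) *If $f$ is monotone and continuous, then*

$$S=\{z\in C\mid \langle f(v),z-v\rangle\le0,\ \forall v\in C\}.$$

*In particular, $S$ is closed and convex.*

*Proof* Monotonicity gives the inclusion $\subset$. If $z$ belongs to the right-hand side and $w\in C$, the choice $v=z+t(w-z)$ with $0<t\le1$ gives $\langle f(z+t(w-z)),w-z\rangle\ge0$. Let $t\downarrow0$. □

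**Lemma 2.2** *Let $D\subset H$ be closed and convex, and suppose that $\|x_k-u\|$ is nonincreasing in $k$ for every $u\in D$. If $x_{k_j}\rightharpoonup z\in D$, then $P_Dx_k\to z$.*

*Proof* Put $\ell=\lim_k\|x_k-z\|^2$. For $u\in D$ and any $k$, expanding the square about $z$ gives

$$\|x_k-u\|^2\ge\lim_{j\to\infty}\|x_{k_j}-u\|^2=\ell+\|z-u\|^2.$$

Taking $u=P_Dx_k$, we get

$$\|z-P_Dx_k\|^2\le\|x_k-P_Dx_k\|^2-\ell\le\|x_k-z\|^2-\ell\to0. \qquad\square$$

## 3 The method and a penalty inequality

From now on $C=\{x\in H\mid c(x)\le0\}$, where $c:H\to\mathbb R$. We assume the three conditions of [4].

**Condition 3.1** $S\neq\emptyset$.

**Condition 3.2** $f$ is monotone and $\kappa$-Lipschitz on $H$. The constant $\kappa$ need not be known.

**Condition 3.3** There are constants $M_1,M_2>0$ such that:

(i) $c$ is convex;

(ii) $c$ is weakly lower semicontinuous;

(iii) $c$ is Gâteaux differentiable and $c'$ is $M_1$-Lipschitz on $H$;

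(iv) $\|f(x)\|\le M_2\|c'(x)\|$ at every point $x$ of the boundary $\partial C$.

**Algorithm 3.4** (He and Wu [4]) Fix $x_0\in H$, $\sigma>0$ and $\rho,\nu\in(0,1)$, and put $M=M_1M_2$. For $k=0,1,\dots$, carry out the following steps.

*Step 1:* form $C_k=\{w\in H\mid c(x_k)+\langle c'(x_k),w-x_k\rangle\le0\}$.

*Step 2:* take for $\beta_k$ the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which $y_k=P_{C_k}(x_k-\beta_kf(x_k))$ satisfies

$$\beta_k^2\|f(x_k)-f(y_k)\|^2+2M\beta_k\|x_k-y_k\|^2\le\nu^2\|x_k-y_k\|^2. \tag{3.1}$$

*Step 3:* set $x_{k+1}=P_{T_k}(x_k-\beta_kf(y_k))$, where

$$T_k=\{w\in H\mid\langle x_k-\beta_kf(x_k)-y_k,\,w-y_k\rangle\le0\}.$$

By (2.2) and (2.1), $C\subset C_k\subset T_k$, so the projections exist. Fix a number $\beta=\sigma\rho^m$, with $m$ a nonnegative integer, such that $\kappa^2\beta^2+2M\beta\le\nu^2$. This trial step always passes (3.1). Hence Step 2 terminates, and $\beta_k\ge\beta>0$ for all $k$.

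The point $y_k$ may lie outside $C$, where (1.1) says nothing directly. The next lemma extends (1.1) to all of $H$.

**Lemma 3.5** *Under Condition 3.3, every $u\in S$ and $y\in H$ satisfy*

$$\langle f(u),u-y\rangle\le M_2\max\{c(y),0\}. \tag{3.2}$$

*Proof* We may assume $f(u)\ne0$. By (1.1), no point $u-tf(u)$ with $t>0$ lies in $C$. So $u\in\partial C$, and $g=c'(u)$ satisfies $0<\|f(u)\|\le M_2\|g\|$.

Take $s>\max\{c(y),0\}$ and put $w=y-sg/\|g\|^2$. Since $c(u)\le0$, (2.2) gives, as $t\downarrow0$,

$$c(u+t(w-u))=c(u)+t\big(\langle g,y-u\rangle-s\big)+o(t)\le t\big(c(y)-s\big)+o(t).$$

Thus $u+t(w-u)\in C$ for small $t>0$, and (1.1) yields $\langle f(u),w-u\rangle\ge0$. Therefore

$$\langle f(u),u-y\rangle\le\langle f(u),w-y\rangle\le s\,\|f(u)\|/\|g\|\le M_2s.$$

Let $s\downarrow\max\{c(y),0\}$. □

## 4 Convergence theorem

We first record what one iteration does.

**Lemma 4.1** *Under Conditions 3.1–3.3, for all $k\ge0$ and $v\in C$,*

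$$c(y_k)\le M_1\|x_k-y_k\|^2, \tag{4.1}$$

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-(1-\nu^2)\|x_k-y_k\|^2+2\beta_k\big[\langle f(v),v-y_k\rangle-M\|x_k-y_k\|^2\big]. \tag{4.2}$$

*Proof* Write $x,y,x^+$ for $x_k,y_k,x_{k+1}$. By (2.2) and $y\in C_k$,

$$c(y)\le c(x)+\langle c'(y),y-x\rangle\le\langle c'(y)-c'(x),y-x\rangle\le M_1\|x-y\|^2.$$

Put $a=x-\beta_kf(x)$ and $b=x-\beta_kf(y)$. The inclusion $x^+\in T_k$ says that $\langle a-y,x^+-y\rangle\le0$, so

$$\|b-y\|^2-\|b-x^+\|^2=2\langle b-y,x^+-y\rangle-\|x^+-y\|^2\le2\langle b-a,x^+-y\rangle-\|x^+-y\|^2\le\|b-a\|^2.$$

Since $x^+=P_{T_k}b$ and $v\in T_k$, this and (2.1) give

$$\begin{aligned}
\|x^+-v\|^2&\le\|b-v\|^2-\|b-y\|^2+\|b-a\|^2\\
&=\|x-v\|^2-\|x-y\|^2+2\beta_k\langle f(y),v-y\rangle+\beta_k^2\|f(x)-f(y)\|^2.
\end{aligned}$$

Now use $\langle f(y),v-y\rangle\le\langle f(v),v-y\rangle$ and (3.1). □

**Theorem 4.2** *Under Conditions 3.1–3.3, the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 3.4 converge weakly to a common point $z\in S$, and $P_Sx_k\to z$ strongly.*

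*Proof* For $v=u\in S$, the bracket in (4.2) is nonpositive by (3.2) and (4.1). Hence

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-(1-\nu^2)\|x_k-y_k\|^2,\quad\forall u\in S. \tag{4.3}$$

So $\|x_k-u\|$ is nonincreasing and $x_k-y_k\to0$. In particular $\{x_k\}$, $\{y_k\}$ and $\{f(x_k)\}$ are bounded.

Let $x_{k_j}\rightharpoonup z$. Then $y_{k_j}\rightharpoonup z$, and (4.1) gives $c(z)\le\liminf_jc(y_{k_j})\le0$, so $z\in C$. For $v\in C$, the inclusion $v\in T_k$ reads $\beta_k\langle f(x_k),y_k-v\rangle\le\langle x_k-y_k,y_k-v\rangle$. By monotonicity and $\beta_k\ge\beta$,

$$\langle f(v),x_k-v\rangle\le\langle f(x_k),x_k-v\rangle\le\Big\langle f(x_k)+\frac{y_k-v}{\beta_k},\,x_k-y_k\Big\rangle\to0.$$

Passing to the limit along $k_j$ gives $\langle f(v),z-v\rangle\le0$. Thus $z\in S$ by Lemma 2.1.

Lemma 2.2 now gives $P_Sx_k\to z$. This holds for every weak cluster point $z$, so there is only one. Hence $x_k\rightharpoonup z$ and $y_k\rightharpoonup z$. □

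## 5 Convergence rate

The same estimates yield the ergodic rate of [4, Theorem 5.2]. The averages need not lie in $C$, so we also bound their constraint violation.

**Theorem 5.1** *Assume Conditions 3.1–3.3, let $z$ be the limit in Theorem 4.2, and put*

$$\Upsilon_n=\sum_{k=0}^n2\beta_k,\qquad z_n=\frac1{\Upsilon_n}\sum_{k=0}^n2\beta_ky_k.$$

*Then $\Upsilon_n\ge2\beta(n+1)$, $z_n\rightharpoonup z$, and for all $v\in C$,*

$$\langle f(v),z_n-v\rangle\le\frac{\|x_0-v\|^2}{\Upsilon_n},\qquad c(z_n)\le\frac{\nu^2\|x_0-P_Sx_0\|^2}{(1-\nu^2)M_2\Upsilon_n}. \tag{5.1}$$

*Proof* The bound on $\Upsilon_n$ follows from $\beta_k\ge\beta$. Since $\Upsilon_n\to\infty$ and $y_k\rightharpoonup z$, the weighted averages $z_n$ also converge weakly to $z$.

By (4.2), $2\beta_k\langle f(v),y_k-v\rangle\le\|x_k-v\|^2-\|x_{k+1}-v\|^2$. Summing over $k\le n$ gives the first inequality in (5.1).

By (4.1) and (3.1), $2\beta_kc(y_k)\le(\nu^2/M_2)\|x_k-y_k\|^2$. Summing (4.3) with $u=P_Sx_0$ gives $\sum_k\|x_k-y_k\|^2\le\|x_0-P_Sx_0\|^2/(1-\nu^2)$. The second inequality follows from the convexity of $c$. □

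## 6 Results and discussion

Theorem 4.2 has exactly the hypotheses and conclusions of [4, Theorem 4.2]. The two proofs compare as follows.

| Task | Proof in [4] | Proof here |
|---|---|---|
| Handle $y_k\notin C$ | Cited alternative theorem, with the descent estimate finished in two cases | One test direction (Lemma 3.5) and one descent estimate |
| Show that cluster points are solutions | Cited maximal monotonicity of $f+N_C$ and a graph argument | One line from $v\in T_k$, and Lemma 2.1 |
| Show that the cluster point is unique | Opial's inequality applied to two subsequences | Lemma 2.2 |
| Identify it with $\lim P_Sx_k$ | Cited lemma of [13] and a further limit argument | The same application of Lemma 2.2 |

Condition 3.3(iv) enters only through Lemma 3.5, where it is applied at a solution. Theorems 4.2 and 5.1 therefore remain true if it is assumed only on $S\cap\partial C$.

## 7 Conclusion

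Under Conditions 3.1–3.3, the line search of He and Wu absorbs the penalty that (3.2) charges for the infeasibility of $y_k$. This makes the iterates Fejér monotone with respect to $S$. Minty's lemma and one distance estimate then complete the proof, which assumes nothing beyond the three textbook facts recalled in Section 2.

## References

1. Korpelevich, GM: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
2. Censor, Y, Gibali, A, Reich, S: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
3. Censor, Y, Gibali, A, Reich, S: Extensions of Korpelevich's extragradient method for the variational inequality problem in Euclidean space. Optimization **61**, 1119–1132 (2012)
4. He, S, Wu, T: A modified subgradient extragradient method for solving monotone variational inequalities. J. Inequal. Appl. **2017**, 89 (2017)
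5. Fukushima, M: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
6. He, S, Wu, T, Gibali, A, Dong, QL: Totally relaxed, self-adaptive algorithm for solving variational inequalities over the intersection of sub-level sets. Optimization **67**, 1487–1504 (2018)
7. Cao, Y, Guo, K: On the convergence of inertial two-subgradient extragradient method for variational inequality problems. Optimization **69**, 1237–1253 (2020)
8. Uzor, VA, Mewomo, OT, Alakoya, TO, Gibali, A: Outer approximated projection and contraction method for solving variational inequalities. J. Inequal. Appl. **2023**, 141 (2023)
9. He, S, Xu, HK: Uniqueness of supporting hyperplanes and an alternative to solutions of variational inequalities. J. Glob. Optim. **57**, 1375–1384 (2013)
10. Nguyen, HQ, Xu, HK: The supporting hyperplane and an alternative to solutions of variational inequalities. J. Nonlinear Convex Anal. **16**, 2323–2331 (2015)
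11. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
12. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
13. Takahashi, W, Toyoda, M: Weak convergence theorems for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **118**, 417–428 (2003)
14. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
15. Zangwill, WI: Non-linear programming via penalty functions. Manag. Sci. **13**, 344–358 (1967)
16. Mangasarian, OL, Fromovitz, S: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. J. Math. Anal. Appl. **17**, 37–47 (1967)
17. Bauschke, HH, Dao, MN, Moursi, WM: On Fejér monotone sequences and nonexpansive mappings. arXiv:1507.05585 (2015)
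18. Arakcheev, A, Bauschke, HH: On Opial's lemma. arXiv:2503.22004 (2025)
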